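# A Short Proof of the Sparse LASSO Rate for Average Marginal Effects and Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. (2022) showed that LASSO recovers the average marginal effects (AME) of $N$ training points from $O(k\log N)$ utility evaluations when only $k$ of the effects are non-zero. They deduced the same rate for sparse, monotone Shapley values. Their proof invokes a general theorem of Lecué and Mendelson. We give a short proof from first principles. It bounds the excess squared loss from below by a Lipschitz function, whose entire sampling error the $L_1$ penalty absorbs. No restricted eigenvalue bound, cone condition or localization is needed. The resulting bound has explicit constants and holds for every sample size.

## 1 Introduction

Data attribution asks how much each training point contributes to the behavior of a model. The Shapley value (SV) and the AME both answer by averaging a point's marginal effect over subsets of the data. Every subset costs one model training, so the number of subsets determines whether these quantities can be used.

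The main theorem of Lin et al. (2022, Proposition 3.3) says that LASSO on $M$ random subsets estimates a $k$-sparse AME with $L_2$ error $O(\sqrt{k\log N/M})$. They prove it by checking the hypotheses of Theorem 1.4 of Lecué & Mendelson (2018), which carries the difficulty. That theorem, like its more elementary relatives (§4), splits the excess loss $\frac12t^2-\xi t$ in two, where $t$ is the prediction error and $\xi$ the noise. One argument shows that the noise term is small. A second shows that the quadratic term is large on a restricted set of directions. A third places the estimation error in that set.

In this paper we keep the two terms together and use

$$\tfrac12t^2-\xi t\;\ge\;\big(r|t|-\xi t\big)-\tfrac12r^2, \tag{1}$$

with $r$ of the order of the target error. The bracket is Lipschitz and positively homogeneous in $t$. Bounding its sampling error takes one identity more than bounding the noise term alone, and it makes the second and third arguments unnecessary.

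Our contributions are the following:

- We prove the AME error bound for the same estimator and hypotheses, using only the inequalities of Hölder, Jensen and Markov (§3.1). The condition on $M$ disappears, and the regularization parameter is explicit and independent of $k$.
- We derive the SV guarantees from a Cauchy–Schwarz bound on the distance between the AME and the SV (§3.2). This bound does not need monotonicity, which can then be dropped from the SV guarantee as well (Appendix B).

## 2 Average Marginal Effect (AME)

We fix the setting (§2.1) and recall the two quantities to be estimated (§2.2).

### 2.1 Notations

There are $N\ge2$ data points, and each subset $S\subseteq[N]$ has a utility $U(S)\in[0,1]$. An experiment draws $p$ from a distribution $\mathcal P$ on $(0,1)$ and puts each point in $S$ independently with probability $p$. It returns a score $Y\in[0,1]$ with $\mathbb E[Y\mid p,S]=U(S)$. This covers both exact and noisy evaluations. Write

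$$q=p(1-p),\qquad v=\mathbb E[1/q],\qquad Z_n=\mathbf 1\{n\in S\}-p,$$

and assume $v<\infty$. Given $p$, the $Z_n$ are independent and centered, with variance $q\le\frac14$ and $|Z_n|\le1$.

A vector is $k$-sparse if it has at most $k$ non-zero entries. Throughout, $1\le k\le N$ and $0<\delta<1$.

### 2.2 The AME and the Shapley Value

Let $g(p)\in\mathbb R^N$ have entries $g_n(p)=\mathbb E[\,U(S\cup\{n\})-U(S\setminus\{n\})\mid p\,]$. Then

$$\mathrm{AME}=\mathbb E_{p\sim\mathcal P}\,[g(p)],\qquad \mathrm{SV}=\int_0^1g(p)\,dp.$$

The first formula is the definition. The second (Owen, 1972) holds because $\int_0^1p^j(1-p)^{N-1-j}dp=j!\,(N-1-j)!/N!$ is the Shapley weight of a set of size $j$. Conditioning on whether $n\in S$ gives

$$\mathbb E[YZ_n\mid p]=q\,g_n(p). \tag{2}$$

## 3 Error Bounds for the Sparse Estimators

We prove the main theorem (§3.1) and then apply it to the SV (§3.2).

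### 3.1 The Sparse AME Estimator

**Regression formulation.** The features of Lin et al. are $X=Z/(\sqrt v\,q)$. Suppose, as they do, that the $X_n$ lie in an interval $[A,B]$, and put $L=B-A$. Given $p$, the two values of $X_n$ have opposite signs and differ by $1/(\sqrt v\,q)$. This gap is at most $L$, and its mean is $\sqrt v$, so

$$\|X\|_\infty\le L,\qquad 2\le\sqrt v\le L. \tag{3}$$

Set $\beta^*=\mathrm{AME}/\sqrt v$ and $\xi=Y-\langle X,\beta^*\rangle$. Conditioning on $p$ and using (2) gives $\mathbb E[XX^\top]=I$ and $\mathbb E[YX]=\beta^*$. Therefore

$$\mathbb E[\xi X]=0,\qquad \mathbb E\xi^2+\|\beta^*\|_2^2=\mathbb EY^2\le1. \tag{4}$$

**The LASSO bound.** From $M$ independent experiments $(X^{(m)},Y^{(m)})$, compute

$$\hat\beta\in\arg\min_{\beta\in\mathbb R^N}\ \frac1{2M}\sum_{m=1}^M\big(Y^{(m)}-\langle X^{(m)},\beta\rangle\big)^2+\lambda\|\beta\|_1,\qquad \lambda=\frac{8L}{\delta}\sqrt{\frac{\log N}{M}}.$$

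The factor $1/(2M)$ only fixes the scale of $\lambda$.

**Theorem 3.1.** *If the $X_n$ lie in $[A,B]$ and the AME is $k$-sparse, then for every $M\ge1$, with probability at least $1-\delta$, every minimizer $\hat\beta$ satisfies*

$$\Big\|\hat\beta-\frac{\mathrm{AME}}{\sqrt v}\Big\|_2\;\le\;4v\lambda\sqrt k\;\le\;\frac{32(B-A)^3}{\delta}\sqrt{\frac{k\log N}{M}}.$$

This is Proposition 3.3 of Lin et al., with an explicit constant $C(B-A,\delta)$ and without their condition $M\ge k(1+\log(N/k))$.

The proof uses the bracket in (1). For a fixed $r\in[0,1]$, let

$$f(h)=r|\langle X,h\rangle|-\xi\langle X,h\rangle,\qquad F(h)=\mathbb Ef(h),$$

and let $f_m$ be the copy of $f$ built from experiment $m$. We bound the mean $F$ from below, and then bound the sampling error.

**Lemma 3.2.** *For all $h\in\mathbb R^N$, $\mathbb E|\langle X,h\rangle|\ge\|h\|_2/\sqrt v$. Hence $F(h)\ge r\|h\|_2/\sqrt v$.*

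*Proof.* Take $\|h\|_2=1$, condition on $p$, and let $W=\langle Z,h\rangle$. Since $\mathbb EZ_n^4\le q$ and $3q^2\le q$,

$$\mathbb EW^4=\sum_nh_n^4\,\mathbb EZ_n^4+3q^2\sum_{i\ne j}h_i^2h_j^2\le q.$$

Hölder's inequality gives $q=\mathbb EW^2\le(\mathbb E|W|)^{2/3}q^{1/3}$, that is, $\mathbb E|W|\ge q$. Divide by $\sqrt v\,q$ and average over $p$. The second claim follows from $\mathbb E[\xi X]=0$. ∎

**Lemma 3.3.** *With probability at least $1-\delta$, all $h\in\mathbb R^N$ satisfy $F(h)\le\frac1M\sum_mf_m(h)+\lambda\|h\|_1$.*

*Proof.* All suprema are over the unit $L_1$ ball. Let $D=\sup_h\sum_m(F-f_m)(h)\ge0$. By positive homogeneity and Markov's inequality, it suffices to show $\mathbb ED\le\delta\lambda M$.

Take independent copies $f_m'$ of the $f_m$, and independent uniform signs $s_m$. Jensen's inequality and the symmetry of $f_m'-f_m$ give

$$\mathbb ED\le\mathbb E\sup_h\sum_ms_m(f_m'-f_m)(h)\le2\,\mathbb E\sup_h\sum_ms_mf_m(h).$$

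Fix the data and put $a_m=(1+|\xi^{(m)}|)X^{(m)}$, so that $|f_m(h)-f_m(h')|\le|\langle a_m,h-h'\rangle|$. For bounded functions $G,\psi$ and a uniform sign $s$,

$$\mathbb E_s\sup_h\,[G(h)+s\psi(h)]=\tfrac12\sup_{h,h'}\,\big[G(h)+G(h')+|\psi(h)-\psi(h')|\big].$$

So replacing $f_m$ by $\langle a_m,\cdot\rangle$, one $m$ at a time with the other signs held fixed, cannot decrease $\mathbb E_s\sup_h\sum_ms_mf_m(h)$. After all replacements this quantity is $R=\mathbb E_s\|\sum_ms_ma_m\|_\infty$.

Let $V=\sum_m\|a_m\|_\infty^2$. For $\theta>0$, Jensen's inequality and $\cosh x\le e^{x^2/2}$ give

$$e^{\theta R}\le2\sum_n\prod_m\cosh(\theta a_{m,n})\le2Ne^{\theta^2V/2}.$$

Optimizing $\theta$ yields $R\le\sqrt{2V\log(2N)}\le2\sqrt{V\log N}$. Finally, $\|X\|_\infty\le L$ and $\mathbb E\xi^2\le1$ give $\mathbb EV\le4ML^2$. Thus $\mathbb ED\le2\,\mathbb ER\le8L\sqrt{M\log N}=\delta\lambda M$. ∎

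*Proof of Theorem 3.1.* Let $\rho=4\lambda\sqrt{vk}$, choose $r=\min(\rho,1)$, and work on the event of Lemma 3.3. Put $h=\hat\beta-\beta^*$ and $t_m=\langle X^{(m)},h\rangle$. Comparing the LASSO objective at $\hat\beta$ and at $\beta^*$ gives

$$\frac1M\sum_m\big(\tfrac12t_m^2-\xi^{(m)}t_m\big)\le\lambda\big(\|\beta^*\|_1-\|\beta^*+h\|_1\big).$$

Apply the two lemmas, then (1) with this comparison, then the triangle inequality in each coordinate:

$$\begin{aligned}\frac{r\|h\|_2}{\sqrt v}&\le\frac1M\sum_mf_m(h)+\lambda\|h\|_1\\&\le\frac{r^2}2+\lambda\big(\|\beta^*\|_1+\|h\|_1-\|\beta^*+h\|_1\big)\\&\le\frac{r^2}2+2\lambda\sum_n\min(|\beta_n^*|,|h_n|).\end{aligned} \tag{5}$$

The last sum has at most $k$ non-zero terms, and $\|\beta^*\|_2\le1$ by (4). By Cauchy–Schwarz the sum is at most $\sqrt k\min(1,\|h\|_2)$. Multiplying by $2\sqrt v$,

$$2r\|h\|_2\le\sqrt v\,r^2+\rho\min(1,\|h\|_2).$$

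If $\rho\le1$, then $r=\rho$ and this gives $\|h\|_2\le\sqrt v\rho$. If $\rho>1$, then $r=1$ and it gives $\|h\|_2\le(\sqrt v+\rho)/2\le\sqrt v\rho$. Since $\sqrt v\rho=4v\lambda\sqrt k$ and $v\le L^2$, the theorem follows. ∎

### 3.2 The Sparse SV Estimator

The uniform distribution on $(0,1)$ has $v=\infty$, so Lin et al. estimate the SV with $\mathcal P=\mathrm{Uni}(\tau,1-\tau)$, where $0<\tau<\frac12$. Their Lemma 3.6 bounds the resulting bias for *monotone* utilities, those with $U(S)\le U(S')$ whenever $S\subseteq S'$. The same bound holds for every utility.

**Lemma 3.4.** *If $\mathcal P=\mathrm{Uni}(\tau,1-\tau)$, then $\|\mathrm{AME}-\mathrm{SV}\|_2\le4\tau+2\sqrt{2\tau}$.*

*Proof.* For a unit vector $u$, (2) and Cauchy–Schwarz give

$$q\langle g(p),u\rangle=\mathbb E\big[(Y-\tfrac12)\langle Z,u\rangle\mid p\big]\le\tfrac12\sqrt q.$$

Hence $\|g(p)\|_2\le\varphi(p):=(2\min(p,1-p))^{-1/2}$. The function $\varphi$ has integral $2$ over $(0,1)$. It is largest on $J=(0,\tau)\cup(1-\tau,1)$, where its integral is $2\sqrt{2\tau}$. Its average outside $J$ is therefore at most $2$, so $\|\mathrm{AME}\|_2\le2$. Now use $\mathrm{SV}-\mathrm{AME}=\int_Jg(p)\,dp-2\tau\,\mathrm{AME}$. ∎

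**Corollary 3.5.** *For every $\varepsilon>0$ and $\delta\in(0,1)$ there are $\tau(\varepsilon)$ and $C(\varepsilon,\delta)$ with the following property. Let $\mathcal P=\mathrm{Uni}(\tau,1-\tau)$ and $M\ge C(\varepsilon,\delta)\,k\log N$. Suppose that (a) the AME is $k$-sparse, or (b) $U$ is monotone and the SV is $k$-sparse. Then $\|\sqrt v\hat\beta-\mathrm{SV}\|_2\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Under (b) we have $g_n\ge0$, so $0\le\mathrm{AME}_n\le\mathrm{SV}_n/(1-2\tau)$ and (a) holds. Choose $\tau$ so that the bound of Lemma 3.4 is at most $\varepsilon/2$. Since $|X_n|\le1/(2\tau)$, we may take $L=1/\tau$. Theorem 3.1 and (3) give

$$\|\sqrt v\hat\beta-\mathrm{AME}\|_2\le\frac{32}{\tau^4\delta}\sqrt{\frac{k\log N}M},$$

which is at most $\varepsilon/2$ for $C=(64/(\tau^4\delta\varepsilon))^2$. ∎

Case (b) is Corollary 3.7 of Lin et al. Case (a) strengthens their Corollary 3.4 from $L_\infty$ to $L_2$.

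## 4 Related Work

The estimator, its reduction to regression and the $O(k\log N)$ rates are due to Lin et al. (2022). The theorem of Lecué & Mendelson (2018) on which they rely combines a small-ball lower bound for the quadratic process, a bound for the multiplier process, a critical radius for each, and a condition on the subdifferentials of the penalty. It requires a noise moment of order above two, whereas Lemma 3.3 uses only the second. It is also more general than the AME problem requires, as it allows unbounded subgaussian designs and scales with the noise level. We do not reprove it in that generality, and we have not optimized the dependence on $\delta$.

A second route is the standard LASSO analysis (Bickel et al., 2009). It combines a noise bound, a cone condition and a restricted eigenvalue bound. For random designs the last of these is a theorem of its own. Oliveira (2013) proves it through a lower tail estimate and a transfer principle, and van de Geer & Muro (2014) through truncation and Rademacher averages.

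The closest argument to ours is Koltchinskii's (2009) elementary analysis of the Dantzig selector. We take from it the idea of controlling $|\langle X,h\rangle|$ over the $L_1$ ball by symmetrization and contraction, and of returning to $\|h\|_2$ by a moment comparison. That proof also needs separate Bernstein-type bounds for the noise and a cone condition. It absorbs the deviation term by requiring $M$ to be a large multiple of $k\log N$, which excludes part of the range claimed by Lin et al. What we add is the use of (1) to merge the quadratic and noise terms, so that the penalty absorbs the deviation in the single chain (5). This removes all three of those steps.

The tools inside our lemmas are classical. Lemma 3.2 is Littlewood's fourth-moment proof of Khintchine's inequality. Lemma 3.3 writes out symmetrization, the contraction principle (Ledoux & Talagrand, 1991) in the form of Meir & Zhang (2003), and the finite maximal inequality (Massart, 2000). Van de Geer (2008) applies such tools to $L_1$-penalized Lipschitz losses. The bound on $g(p)$ in Lemma 3.4 is Bessel's inequality in $p$-biased Fourier analysis (O'Donnell, 2014).

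## References

Bickel, P., Ritov, Y., and Tsybakov, A. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37(4), 2009.

Koltchinskii, V. The Dantzig selector and sparsity oracle inequalities. *Bernoulli*, 15(3):799–828, 2009.

Lecué, G. and Mendelson, S. Regularization and the small-ball method I: sparse recovery. *Annals of Statistics*, 46(2):611–641, 2018.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Lin, J., Zhang, A., Lécuyer, M., Li, J., Panda, A., and Sen, S. Measuring the effect of training data on deep learning predictions via randomized experiments. *ICML*, 2022. arXiv:2206.10013.

Massart, P. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 9(2), 2000.

Meir, R. and Zhang, T. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

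O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Oliveira, R. I. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

Owen, G. Multilinear extensions of games. *Management Science*, 18(5), 1972.

van de Geer, S. High-dimensional generalized linear models and the lasso. *Annals of Statistics*, 36(2), 2008.

van de Geer, S. and Muro, A. On higher order isotropy conditions and lower bounds for sparse quadratic forms. arXiv:1405.5995, 2014.

## A The $p$-featurization

The appendices treat variants, and §3 does not depend on them.

Lin et al. also consider drawing $p$ from $\mathcal P$ reweighted by $1/(vq)$, with features $X=\sqrt vZ$. The AME and $v$ are still defined by $\mathcal P$. Here (3) holds with $L=\sqrt v$, the gap between the two feature values. Using (2) and the conditional bound in the proof of Lemma 3.2,

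$$\mathbb E[XX^\top]=I,\qquad\mathbb E[YX]=\mathbb E_{\mathcal P}\Big[\frac{\sqrt v\,q\,g(p)}{vq}\Big]=\beta^*,\qquad\mathbb E|\langle X,h\rangle|\ge\mathbb E_{\mathcal P}\Big[\frac{\sqrt v\,q\,\|h\|_2}{vq}\Big]=\frac{\|h\|_2}{\sqrt v}.$$

We used nothing else about the design, so Theorem 3.1 holds for this featurization whenever $v<\infty$. This includes the Beta-Shapley values with both parameters above $1$.

With this featurization, Corollary 3.5 also holds for $\mathcal P=\mathrm{Beta}(1+\tau,1+\tau)$. Its density $w_\tau$ is at most $6$ and tends to $1$ as $\tau\to0$. By dominated convergence, $\|\mathrm{AME}-\mathrm{SV}\|_2\le\int_0^1|w_\tau-1|\,\varphi\to0$, uniformly in $N$ and $U$. For monotone $U$ we have $0\le\mathrm{AME}_n\le6\,\mathrm{SV}_n$, so sparsity transfers as before.

## B Extending to Approximate Sparsity

We no longer assume that the AME is sparse. Fix a set $T$ of $k$ coordinates, and write $x_T$ for $x$ with its entries outside $T$ set to zero. Keep $\lambda$ and $\rho=4\lambda\sqrt{vk}$ from §3.1.

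**Proposition B.1.** *Each of the following holds with probability at least $1-\delta$.*

1. *If $\rho\le1$, then $\|\hat\beta-\beta^*\|_2\le\sqrt v\rho+\|\beta^*_{T^c}\|_1/\sqrt k$.*
2. *If $\|\mathrm{AME}_{T^c}\|_2\le\eta$ and $\rho+2\eta\le1$, then $\|\hat\beta-\beta^*_T\|_2\le\sqrt v(\rho+2\eta)$.*

*Proof.* For part 1, take $r=\rho$ in (5) and bound the last sum by $\sqrt k\|h\|_2+\|\beta^*_{T^c}\|_1$.

For part 2, take $r=\rho+2\eta$, $h=\hat\beta-\beta_T^*$ and $\xi=Y-\langle X,\beta_T^*\rangle$. Then $\mathbb E\xi^2=\mathbb EY^2-\|\beta^*_T\|_2^2\le1$, so Lemma 3.3 still holds. Now $\mathbb E[\xi X]=\beta^*_{T^c}$, so the first claim of Lemma 3.2 gives $F(h)\ge(r-\eta)\|h\|_2/\sqrt v$. With $\beta^*_T$ in place of $\beta^*$, the chain (5) yields

$$2(r-\eta)\|h\|_2\le\sqrt v\,r^2+\rho\|h\|_2,$$

which is $\|h\|_2\le\sqrt v\,r$. ∎

Part 1 preserves the rate of Theorem 3.1 when $\|\beta^*_{T^c}\|_1=O(k\sqrt{\log N/M})$, the regime of Appendix E of Lin et al. If $\rho>1$, any regularization parameter above $L$ attains that rate, since it forces $\hat\beta=0$, whose error is at most $1<\rho$. Part 2 removes monotonicity from the SV guarantee.

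**Corollary B.2.** *With other choices of $\tau(\varepsilon)$ and $C(\varepsilon,\delta)$, the conclusion of Corollary 3.5 holds for every utility in $[0,1]$ whose SV is $k$-sparse.*

*Proof.* Assume $\varepsilon\le1$. Let $T$ contain the support of the SV, and let $\eta=4\tau+2\sqrt{2\tau}$. By Lemma 3.4, both $\|\mathrm{AME}_{T^c}\|_2$ and $\|\mathrm{AME}_T-\mathrm{SV}\|_2$ are at most $\eta$.

Since $v=\frac2{1-2\tau}\log\frac{1-\tau}\tau$, we have $v\eta\to0$ as $\tau\to0$. Choose $\tau$ with $(2v+1)\eta\le\varepsilon/2$. Then choose $C$ so that $M\ge Ck\log N$ implies $v\rho\le\varepsilon/2$. In particular $\rho+2\eta\le1$, and part 2 of Proposition B.1 gives

$$\|\sqrt v\hat\beta-\mathrm{SV}\|_2\le v(\rho+2\eta)+\eta\le\varepsilon.\qquad∎$$
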